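# The exact noisy monopole of a one-dimensional Mean Field Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnemain, Gobron and Ullmo traced the $t^{2/3}$ spreading of a crowd of repelling agents to a point charge in an electrostatic problem, obtained by neglecting the noise. We ask what this point charge becomes when the noise is kept, for the game on the line with quadratic control cost and linear congestion. We find an exact solution with density $-\partial_x^2\log \mathbb E\exp(ix\sum y_j^{-1}-t\sum y_j^{-2})$, where $\{y_j\}$ is the sine process of random matrix theory. Consider, in natural units, any equilibrium with bounded drift, horizon $T\ge1$, initial support in $[-R,R]$ and a $C^1$ terminal cost of slope at most $L$. All its quantiles lie within $R+2Lt+4tT^{-1/3}$ of those of the exact solution. More generally, every infinite horizon equilibrium with bounded drift that starts from a point is given by an explicit Fredholm determinant, built on the potential of a positive line charge.

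---

Mean Field Games [1] describe equilibria among many agents, each reacting to the density $m$ of the others. In the model of Bonnemain, Gobron and Ullmo [2], an agent moves on the line according to $dX=a\,dt+\sigma\,dW$. It pays $\frac\mu2a^2+|g|\,m(t,X)$ per unit time, and $c_T(X_T)$ at the horizon. For $\sigma>0$ we measure lengths in units of $\mu\sigma^4/|g|$, times in units of $2\mu^2\sigma^6/g^2$ and costs in units of $\mu\sigma^2$. The density and the value function $u$ then obey

$$m_t=m_{xx}-2(mv)_x,\qquad -u_t=u_{xx}-u_x^2+2m,\qquad v=-u_x. \tag{1}$$

By an *equilibrium* with horizon $T\le\infty$ we mean a smooth solution of (1) on $(0,T)\times\mathbb R$ such that $v$ is bounded and $m(t)$ is the law of the process $dX=2v\,dt+\sqrt2\,dW$. The initial law $m_0$ always has compact support. For $T<\infty$ we require $v$ to be continuous up to $T$, with $v(T)=-c_T'$.

In [2] the noise is dropped, and a hodograph transform turns the game into an axially symmetric Laplace equation. The inverted parabola of half-width $3t^{2/3}$ corresponds to a monopole, and higher multipoles to constants of motion. For the noiseless game, rigorous results on this self-similar regime were obtained in [3,4]. System (1) itself is an imaginary time nonlinear Schrödinger system, with conserved charges constructed in [5]. Krajenbrink and Le Doussal [6] and Tsai [7] expressed its solutions through Fredholm determinants, for finite horizons and special terminal data.

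The parabola does not solve (1), and the hodograph transform does not apply to it. Is there nevertheless an exact monopole in the presence of noise, and how closely do long games follow it?

Let $\{y_j\}$ be the sine process of density $1/2\pi$, that is, the determinantal process with kernel $\sin\frac{y-y'}2\big/\pi(y-y')$. Put

$$Z(t,x)=\mathbb E\exp\Big(ix\sum_j\frac1{y_j}-t\sum_j\frac1{y_j^2}\Big), \tag{2}$$

where the first sum is the limit in probability of its symmetric truncations. Up to signs, the two sums are the electric field of Dyson's Coulomb gas at the origin and its gradient.

**Theorem 1.** *The function $Z$ is positive, and $m^*=-\partial_x^2\log Z$ is the density of an infinite horizon equilibrium with $m_0=\delta_0$. With $I_1$ the modified Bessel function,*

$$Z(t,x)=\exp\Big(-\frac12\int|x-y|\,m^*(t,y)\,dy\Big),\qquad e^{u^*(0,0)-u^*(0,x)}=\frac{I_1(2\sqrt{|x|})}{\sqrt{|x|}}. \tag{3}$$

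Let $d_\infty$ denote the largest distance between corresponding quantiles of two laws, which is their $\infty$-Wasserstein distance.

**Theorem 2.** *Let $1\le T<\infty$, let $m_0$ be any law on $[-R,R]$, and let $c_T\in C^1$ with $|c_T'|\le L$. An equilibrium exists, and every equilibrium satisfies*

$$d_\infty\big(m(t),m^*(t)\big)\le R+2Lt+4\,t\,T^{-1/3},\qquad 0<t\le T. \tag{4}$$

The first two terms cannot be lowered: take $m_0=\delta_R$, $c_T=-Lx$ and $T\to\infty$. We shall see that $m^*$ has variance at least $\frac95t^{4/3}$, the variance of the parabola. The error in (4) is therefore small compared with the spread whenever $R^{3/2}\ll t\ll\min(T,L^{-3})$.

To see why $m^*$ is a monopole, take any equilibrium and any $k>\|v\|_\infty$. At a fixed time, let $Y$ be the bounded nonnegative solution of the Riccati equation below, and set

$$Y_x=(k-v)Y+mY^2-1,\qquad \chi(k)=\int mY\,dx. \tag{5}$$

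The function $\chi$ does not depend on time. Its expansion $\sum_n Q_nk^{-n-1}$ generates the charges of [5], up to normalization:

$$Q_0=1,\qquad Q_1=\int mv,\qquad Q_2=\int m(v^2+v_x-m),\quad\dots$$

If one drops $Y_x$ and inserts the parabola, with $v=x/3t$, one finds $\chi=1/k$. This is the monopole potential of [2] restricted to the symmetry axis.

**Theorem 3.** *For every infinite horizon equilibrium, $\chi(k)=\int\rho(d\kappa)/(k-\kappa)$, where the probability measure $\rho$ is the long time average of the law of $v(t,X_t)$. If $m_0=\delta_0$, then*

$$e^{u(0,0)-u(0,x)}=\pm\frac1{2\pi i}\oint_\gamma e^{kx\pm\chi(k)}\,dk\qquad(\pm x\ge0), \tag{6}$$

*and, for $t>0$ and $S(\zeta)=x\zeta-t\zeta^2+\chi(\zeta)$,*

$$e^{-\int(y-x)_+m(t,y)\,dy}=\det(1-K),\qquad K(\zeta,\zeta')=\frac1{2\pi i}\int_\Lambda\frac{e^{S(\zeta)-S(\omega)}\,d\omega}{(\omega-\zeta)(\omega-\zeta')}. \tag{7}$$

*Here $\gamma$ is a counterclockwise circle around $\operatorname{supp}\rho$, the kernel acts on $\gamma$ with the measure $d\zeta/2\pi i$, and $\Lambda$ is an upward vertical line to the right of $\gamma$. Every compactly supported $\rho$ occurs, and $m^*$ is the case $\chi=1/k$.*

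The general form $m=-\partial_x^2\log\det$ is that of [6,7]. What is added here is the infinite horizon kernel, expressed through the charge. The GUE analogue of (2) was introduced for other purposes by Berry and Shukla [8] and studied in [9]. Sums over inverse sine points appear in [10], and at $t=0$ the first formula in (3) is the known Cauchy law of $\sum 1/y_j$ [11]. The phase $x\zeta-t\zeta^2+1/\zeta$ has a real time counterpart in the self-focusing solutions of [12].

The proofs go through a few changes of representation. The first yields a comparison principle, and the second supplies exact solutions to compare with.

### Cumulative representation

Let $M=\int_{-\infty}^xm$ and $V=M-v$. Since $v_t=-v_{xx}-2vv_x+2m_x$, system (1) becomes

$$M_t=M_{xx}-2vM_x,\qquad V_t=-V_{xx}-2vV_x,\qquad v=M-V. \tag{8}$$

This is a form of Kaup's system [13]. Conversely, a bounded smooth solution of (8) in which $M$ starts from the distribution function of $m_0$ defines an equilibrium. The system is invariant under translations, under reflection, and under the boosts $(M,V)\mapsto(M,V+c)(t,x+2ct)$.

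Each equation in (8) is a heat equation with bounded drift. We use three standard consequences of linear parabolic theory [14].

(a) Over times $h\le1$, the transition density of $X$ is at most $Ch^{-1/2}e^{-(x-y)^2/Ch}$, where $C$ depends only on $\|v\|_\infty$.

(b) For $\delta>0$, $M_x$ is bounded and Hölder on $[\delta,T]$, and so is $V_x$ on $[0,T-\delta]$. This defines $v(0,\cdot)$. On $[\delta,T-\delta]$ all derivatives are bounded. These bounds depend only on $\delta$ and $\|v\|_\infty$. At interior times the derivatives of $m$ have Gaussian tails, which justifies the integrations by parts below.

(c) Consequently, a sequence of equilibria with the same $m_0$, a common bound on $v$, and horizons tending or equal to infinity has a locally convergent subsequence. Its limit is an infinite horizon equilibrium.

Existence also follows from (8). Prescribe $v(T)=G$, where $G$ is continuous and $|G|\le L$. We allow $G$ to depend continuously on $m(T)$, for locally uniform convergence and the $1$-Wasserstein distance.

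Given a measurable $v$ with $|v|\le L+1$, solve the first equation of (8) forward. Then solve the second backward from $V(T)=M(T)-G$. We get $0\le M\le1$ and $-L\le V\le L+1$, so $|M-V|\le L+1$. The map $v\mapsto M-V$ is compact in $L^1(e^{-|x|}dx\,dt)$ by interior estimates. It is continuous because bounded solutions of the linear problems are unique. Schauder's theorem gives an equilibrium with $|v|\le L+1$.

For two equilibria, the differences $a=M-\bar M$ and $b=V-\bar V$ satisfy

$$a_t-a_{xx}+2va_x=2\bar m\,(b-a),\qquad -b_t-b_{xx}-2vb_x=2\bar V_x\,(a-b). \tag{9}$$

This system is cooperative as soon as $\bar V_x\ge0$. (A different monotone structure, in the Schrödinger variables, was used by Guéant [15].)

**Lemma 1.** *Consider two equilibria with horizon $T<\infty$. Assume that $\bar V_x\ge0$, that $\bar v(T)\le v(T)$, and that the support of $\bar m_0$ lies strictly to the left of that of $m_0$. Then $M\le\bar M$ and $V\le\bar V$.*

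*Proof.* Let $\Gamma=\sup\max(a,b,0)$. By (a), $\bar m\le Ct^{-1/2}$ on $(0,T]$. The right side of the first equation in (9) is thus at most $2Ct^{-1/2}(\Gamma-a)$. Hence $(\Gamma-a)e^{4C\sqrt t}$ is a bounded supersolution for $\partial_t-\partial_x^2+2v\partial_x$. The condition on the supports gives $\sup_xa_+\to0$ as $t\to0$. Therefore $a\le\theta\Gamma$, with $\theta=1-e^{-4C\sqrt T}<1$.

Next, $b(T)\le a(T)\le\theta\Gamma$, and the right side of the second equation is at most $2\bar V_x(\theta\Gamma-b)$. The backward maximum principle gives $b\le\theta\Gamma$. So $\Gamma\le\theta\Gamma$, and $\Gamma=0$. ∎

### Determinant representation

For a solution of $f_t=f_{xx}$, put $\tau_0=1$ and

$$\tau_n=\det\big[(-1)^j\partial_x^{i+j}f\big]_{0\le i,j<n},\qquad m_n=-\partial_x^2\log|\tau_n|.$$

We use two classical identities [16], valid where $\tau_n\ne0$. Sylvester's identity gives $m_n=\tau_{n+1}\tau_{n-1}/\tau_n^2$. The Darboux–Crum theorem says that $\psi=\tau_{n+1}/\tau_n$ solves $\psi_t=\psi_{xx}-2m_n\psi$. Applied with $n=N$ and $n=N-1$, they show that $q=\tau_{N+1}/\tau_N$ and $p=\tau_{N-1}/\tau_N$ satisfy

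$$q_t=q_{xx}-2m_Nq,\qquad -p_t=p_{xx}-2m_Np,\qquad m_N=pq.$$

So $m=m_N$ and $u=-\log|p|$ solve (1) wherever $\tau_N\tau_{N-1}\neq0$.

Now take $\rho=\sum_{j=1}^N\mathbf 1_{[\alpha_j,\beta_j]}\,d\kappa$ with $\sum(\beta_j-\alpha_j)=1$. Its potential $\chi(k)=\int\rho(d\kappa)/(k-\kappa)$ satisfies $e^\chi=A/B$, where $A(k)=\prod(k-\alpha_j)$ and $B(k)=\prod(k-\beta_j)$. We consider two cases:

- the *generic* case, where the $2N$ endpoints are distinct;
- the *symmetric* case, where $\beta_j=-\alpha_j=\epsilon:=1/(2N)$ for all $j$.

Define

$$w(\omega)=\frac{e^{t\omega^2-x\omega}}{\prod_j(\omega-\alpha_j)(\beta_j-\omega)},\qquad \mathcal L(F)=\frac1{2\pi i}\int F\,w\,d\omega,\qquad f=\mathcal L(1).$$

The contour runs from $-i\infty$ to $i\infty$, with the $\alpha_j$ on its left and the $\beta_j$ on its right. Our candidate solution of (8) is

$$M=-\partial_x\log|\tau_N|-\textstyle\sum\alpha_j,\qquad V=-\partial_x\log|\tau_{N-1}|-\sum\alpha_j. \tag{10}$$

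**Lemma 2.** *At $t=0$, $\tau_N$ does not vanish and $\tau_{N-1}/\tau_N$ equals the right side of (6). Suppose that $\tau_N\tau_{N-1}\ne0$ on $[0,t_1]\times\mathbb R$ for some $t_1\ge0$. Then the same holds on a longer time interval, on which (10) is an equilibrium starting from $\delta_0$.*

*Proof.* Let $f_\beta$ be minus the sum of the residues of $w$ at the $\beta_j$, and $f_\alpha$ the sum of its residues at the $\alpha_j$. At $t=0$, $f$ equals $f_\beta$ for $x>0$ and $f_\alpha$ for $x<0$. It is of class $C^{2N-2}$, because $w=O(|\omega|^{-2N})$ on the contour. Hence $\tau_N$ and $\tau_{N-1}$ are continuous on $t\ge0$, with locally bounded $x$-derivatives.

In the generic case, $f_\beta=\sum c_je^{t\beta_j^2-x\beta_j}$ with $c_j=(-1)^{N-1}/\big(A(\beta_j)B'(\beta_j)\big)$. Writing $\Delta$ for the Vandermonde product, the Cauchy–Binet formula gives

$$\tau_n[f_\beta]=(-1)^{n(n-1)/2}\sum_{|J|=n}\Delta(\beta_J)^2\prod_{j\in J}c_je^{t\beta_j^2-x\beta_j}.$$

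In particular $\tau_N(0,0)=\pm1/\prod A(\beta_j)\ne0$, and

$$\tau_N[f_\beta]=\tau_N(0,0)\,e^{\sum(t\beta_j^2-x\beta_j)},\qquad \frac{\tau_{N-1}}{\tau_N}(0,x)=\sum_j\frac{A(\beta_j)}{B'(\beta_j)}e^{x\beta_j}\quad(x>0). \tag{11}$$

For $x<0$ the same computation gives $\tau_N(0,x)=\tau_N(0,0)e^{-x\sum\alpha_j}$, and the ratio is $-\sum_j e^{x\alpha_j}B(\alpha_j)/A'(\alpha_j)$. These two sums are the residue expansions of (6), and $M(0,\cdot)$ is the unit step. The symmetric case follows by continuity in the endpoints.

The function $f-f_\beta$ solves the heat equation with initial data of exponential growth that vanish on $x>0$. As $x\to+\infty$, it and its derivatives decay faster than any exponential, uniformly for bounded $t$.

For $n\le N$, the determinant $\tau_n[f_\beta]$ has a single leading term, whose coefficient is continuous and nonzero on $t\ge0$. In the generic case this is read from the sum above. In the symmetric case $f_\beta$ is $e^{t\epsilon^2-\epsilon x}$ times a polynomial of degree exactly $N-1$, and the leading term is a nonzero multiple of $x^{n(N-n)}e^{-n\epsilon x}$. The same holds at $-\infty$ with $f_\alpha$.

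Thus $\tau_N$ and $\tau_{N-1}$ are nonzero for large $|x|$, with bounded logarithmic derivatives, uniformly for bounded $t$. By compactness, their nonvanishing persists beyond $t_1$ and (10) is bounded. Finally, $M_t-M_{xx}+2vM_x$ is independent of $x$ by (1) and tends to zero at infinity. So (8) holds. ∎

In the symmetric case all the $\tau_n$ are positive for $t>0$. This remains true if the order of one of the two poles of $w$ is raised or lowered by one. Indeed $f(0,\cdot)$ is then a convolution of one-sided exponentials, so the kernel $f(0,s-s')$ is totally positive [17]. With $H$ the heat kernel at time $t/2$, the composition formula gives

$$\tau_n=\iint\det[\partial_x^iH(x-s_k)]\;\det[f(0,s_k-s_l')]\;\det[\partial_y^jH(s_l'-y)]_{y=0}\;ds\,ds',$$

where $s$ and $s'$ run over increasing $n$-tuples. The outer determinants are positive multiples of $\Delta(s)$ and $\Delta(s')$. The middle one is nonnegative, and it is positive for suitable widely spaced pairs $(s_k,s_k')$.

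At $t=0$, the ratio $\tau_{N-1}/\tau_N$ is the residue at $\epsilon$ of $e^{k|x|}\big(1+\frac{2\epsilon}{k-\epsilon}\big)^N$, which is positive as well. Lemma 2 therefore gives a reflection symmetric equilibrium $(M^N,V^N)$ on every finite time interval. It satisfies $V_x^N=m_{N-1}\ge0$, as Lemma 1 requires.

### Orthogonal polynomials and drift bound

To use Lemma 1 we must also control the drift of this solution at the horizon.

**Lemma 3.** *In the symmetric case, $|v^N(t,x)|\le\epsilon+\sqrt{N/(2t)}$ for all $t>0$ and all $x$.*

*Proof.* We use standard facts on orthogonal polynomials [18]. Let $\pi_n$ be the monic orthogonal polynomials of $\mathcal L$, so that $h_n=\mathcal L(\pi_n^2)=(-1)^n\tau_{n+1}/\tau_n$. Put $v_n=\partial_x\log(\tau_{n-1}/\tau_n)$, so that $v^N=v_N$. Differentiating the orthogonality relations with $\partial_xw=-\omega w$ gives

$$\omega\pi_n=\pi_{n+1}+v_{n+1}\pi_n-m_n\pi_{n-1},\qquad \partial_x\pi_n=-m_n\pi_{n-1}.$$

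Set $P_n=\pi_n(\epsilon)$ and $C_n=h_n^{-1}\mathcal L\big(\pi_n/(\epsilon-\omega)\big)$, with $P_{-1}=0$ and $C_{-1}=1$. Let $\tau_n^\pm$ be the determinants for the weights $w\,(\epsilon-\omega)^{\mp1}$. Heine's formulas give

$$P_n=\tau_n^-/\tau_n>0,\qquad C_n=\tau_{n+1}^+/\tau_{n+1}>0.$$

The relations for $\pi_n$ become

$$\begin{aligned}(\epsilon-v_{n+1})P_n&=P_{n+1}-m_nP_{n-1},&\qquad\partial_xP_n&=-m_nP_{n-1},\\ (\epsilon-v_{n+1})C_n&=C_{n-1}-m_{n+1}C_{n+1},&\partial_xC_n&=m_{n+1}C_{n+1}.\end{aligned} \tag{12}$$

By induction on $n$,

$$P_nC_{n-1}+m_nP_{n-1}C_n=1. \tag{13}$$

Next, $\int\partial_\omega(\pi_n\pi_{n-1}w)\,d\omega=0$, and $\partial_\omega\log w=2t\omega-x+\frac N{\epsilon-\omega}+\frac N{-\epsilon-\omega}$. Dividing by $h_{n-1}$, we obtain

$$n-2tm_n=Nm_n\big(P_{n-1}C_n+\check P_{n-1}\check C_n\big),$$

where the checked quantities are taken at $-\epsilon$. By Heine's formulas, both $\check P_{n-1}$ and $\check C_n$ have the sign $(-1)^{n-1}$. Dropping their product and using (13) gives

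$$2t\,m_n\le N\,P_nC_{n-1}\qquad(0\le n\le N). \tag{14}$$

Write $P=P_{N-1}$ and $C=C_{N-1}$, and introduce the nonnegative functions

$$r=P_N/P,\qquad s=-P_x/P,\qquad \tilde r=C_{N-2}/C,\qquad \tilde s=C_x/C,\qquad \hat s=\max(s,\tilde s).$$

The functions $r$, $\tilde r$ and $\tilde s$ are strictly positive. From (12) and $\partial_xv_N=m_N-m_{N-1}$,

$$v_N-\epsilon=s-r=\tilde s-\tilde r,\qquad s_x=rs-m_{N-1},\qquad \tilde s_x=m_N-\tilde r\tilde s.$$

By (13), $1/(PC)=r+\tilde s=\tilde r+s\ge\hat s$. So (14) yields

$$2t\,m_N\le Nr/\hat s,\qquad 2t\,m_{N-1}\le N\tilde r/\hat s.$$

In $P=\tau_{N-1}^-/\tau_{N-1}$ and $C=\tau_N^+/\tau_N$, no determinant has a size exceeding the order of either pole of its weight. The asymptotics in the proof of Lemma 2 therefore apply, and the exponential factors cancel. Hence $s,\tilde s\to0$ as $|x|\to\infty$, and $\hat s$ attains its maximum at some point.

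If $s\ge\tilde s$ at that point, then $r\ge\tilde r$ and $s_x=0$. This gives $r\hat s=m_{N-1}\le Nr/(2t\hat s)$. Otherwise $\tilde r\ge r$ and $\tilde s_x=0$, which gives $\tilde r\hat s=m_N\le N\tilde r/(2t\hat s)$. In both cases $\max\hat s^{\,2}\le N/(2t)$. Since $v_N-\epsilon\le\hat s$ and $v_N$ is odd, the lemma follows. ∎

### Coulomb gas representation

We can now prove Theorems 1 and 2. Call two equilibria *$(R,c)$-close* if

$$M(t,x)\le\bar M(t,x+R+2ct),\qquad V(t,x)\le\bar V(t,x+R+2ct)+c,$$

and the same holds with their roles exchanged. The parameters add along a chain of equilibria, and closeness implies $d_\infty\le R+2ct$.

Take an equilibrium with $\operatorname{supp}m_0\subset[-R,R]$ and $|v(T)|\le L$, and put

$$c=L+\frac1{2N}+\sqrt{\frac N{2T}}. \tag{15}$$

For $R'>R$, the boosted solution $(M^N,V^N+c)(t,x+R'+2ct)$ starts from $\delta_{-R'}$. By Lemma 3 it has $\bar v(T)\le-L$, so Lemma 1 applies. Letting $R'\downarrow R$, and repeating the argument after reflection, we find that the equilibrium is $(R,c)$-close to $(M^N,V^N)$.

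Apply this to $(M^{N'},V^{N'})$ and let $T\to\infty$, using Lemma 3 again. The solutions of indices $N$ and $N'$ are then $\big(0,\frac1{2N}+\frac1{2N'}\big)$-close for all times. Since $V^1=\frac12$, this gives the uniform bound $|v^{N'}|\le\frac32$. By (c) there is a limit point $(M^*,V^*)$ as $N'\to\infty$. It is $(0,\frac1{2N})$-close to the $N$-th solution, so the whole sequence converges.

Choose $N=\lceil2T^{1/3}\rceil$, which is at most $3T^{1/3}$ for $T\ge1$. Then

$$\frac1N+\sqrt{\frac N{2T}}\le\Big(\frac12+\sqrt{\frac32}\Big)T^{-1/3}<2T^{-1/3}.$$

The given equilibrium is thus $(R,L+2T^{-1/3})$-close to $(M^*,V^*)$. This is (4), with $m^*=M^*_x$.

It remains to identify the limit. Let $Z_N=\tau_N(t,x)/\tau_N(0,0)$. By (10), $\partial_x\log Z_N=\frac12-M^N$. By (11), $Z_N\sim e^{t/4N-x/2}$ as $x\to+\infty$. Since $m_N$ is even,

$$Z_N=e^{t/4N}\exp\Big(-\frac12\int|x-y|\,m_N(t,y)\,dy\Big). \tag{16}$$

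On the other hand, Heine's integral on the contour $\omega=ik$ gives

$$Z_N=\mathbb E\exp\Big(-ix\sum k_j-t\sum k_j^2\Big),$$

where $(k_1,\dots,k_N)$ has density proportional to $\Delta(k)^2\prod(k_j^2+\epsilon^2)^{-N}$. Substitute $k_j=-\epsilon\cot(y_j/2N)$ with $|y_j|\le\pi N$. The density becomes proportional to $\prod_{i<j}\sin^2\frac{y_i-y_j}{2N}$. So the $y_j/N$ are the eigenangles of a Haar unitary matrix. As $N\to\infty$ the $y_j$ converge locally to the sine process of density $1/2\pi$, and $-k_j\to1/y_j$.

Distant points contribute little. We have $|k_j|\le1/|y_j|$. For a determinantal process with Hermitian kernel and density $1/2\pi$, the variance of $\sum F(y_j)$ is at most $\int F^2/2\pi$. Over the points with $|y_j|>D$, the sum $\sum k_j$ is centered with variance at most $1/(\pi D)$, and $\sum k_j^2$ has mean at most $1/(\pi D)$. The same bounds hold for the sine process. Hence $Z_N\to Z$, and (16) becomes the first formula in (3).

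At $t=0$, $V^N\to V^*$ by closeness, while $(A/B)(k)\to e^{1/k}$. By Lemma 2,

$$e^{u^*(0,0)-u^*(0,x)}=\frac1{2\pi i}\oint e^{k|x|+1/k}\,dk=\sum_{j\ge0}\frac{|x|^j}{j!\,(j+1)!}.$$

This is the Bessel function in (3). Theorems 1 and 2 are proved. ∎

### Line charge representation

We prove Theorem 3 in five steps.

*Conservation of $\chi$.* Integrated toward decreasing $x$, the Riccati equation (5) preserves the interval $[0,1/(k-\|v\|_\infty)]$ and contracts nonnegative solutions exponentially. So $Y$ exists, is unique, and is smooth in $t$. It depends continuously on $(m,v)$, and $\chi$ passes to the limit in (c).

Put $D=k-v+2mY\ge k-\|v\|_\infty$. Differentiating (5) gives

$$(\partial_x-D)Y_t=m_tY^2-v_tY,\qquad(\partial_x-D)Y_x=m_xY^2-v_xY.$$

The second identity and (5) give

$$(\partial_x-D)\big[-(k+v)Y_x+v_xY+m_xY^2\big]=\big(m_{xx}-2(mv)_x\big)Y^2+(v_{xx}+2vv_x-2m_x)Y.$$

By (1) the right side is $m_tY^2-v_tY$. Since $\partial_x-D$ is injective on bounded functions, the bracket equals $Y_t$. It follows that

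$$(mY)_t=\partial_x\big[m+\big(m_x-(k+v)m\big)Y\big],$$

so $\chi$ is conserved.

*Positivity of the charge.* Let $J=\int mv_x$. From (1) and Jensen's inequality,

$$J'=-2\int(mv_x^2+m_x^2)\le-2J^2.$$

If $T=\infty$, then $J\ge0$, because a negative value would blow up in finite time. Whenever $J\ge0$ up to the horizon, we get $J\le1/(2t)$ and

$$\int_t^T\!\!\int(mv_x^2+m_x^2)\le\frac1{4t}. \tag{17}$$

Let $T=\infty$. The entropy $-\int m\log m$ has derivative $\int m_x^2/m+2J$. For $t\ge1$ it is at most $C+\log t$, since $\mathbb EX_t^2\le Ct^2$. Thus $\int_1^t\!\int m_x^2/m\le C+\log t$. Together with (17) and the Cauchy–Schwarz inequality, this shows that the time average of

$$\eta(t)=\int(|m_x|+m|v_x|)\,dx$$

over $[1,t]$ tends to zero. By (5), an integration by parts, and $\|m\|_\infty\le\eta$,

$$\chi(k)-\int\frac m{k-v}=\int\frac m{k-v}\,(Y_x-mY^2)=O(\eta).$$

So the Stieltjes transforms of the time averaged laws of $v(t,X_t)$ converge to $\chi$. This proves the first assertion of the theorem.

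*Every charge occurs.* First let $\rho=\sum\rho_j\delta_{\kappa_j}$ be finitely supported in $[-L,L]$. We choose the terminal condition

$$G=\sum_j\kappa_j\phi_j,\qquad \phi_j(x)=\frac{e^{\kappa_jx+\theta_j}}{\sum_ie^{\kappa_ix+\theta_i}},\qquad\text{with }\int\phi_j\,m(T)=\rho_j.$$

The required $\theta$ minimizes $\int\log(\sum_ie^{\kappa_ix+\theta_i})\,m(T)-\sum\rho_j\theta_j$. This function is strictly convex and coercive on $\sum\theta_j=0$, so $\theta$ depends continuously on $m(T)$. We therefore obtain, for every finite $T$, an equilibrium from $\delta_0$ with $v(T)=G$ and $|v|\le L+1$.

Since $V(T)$ has a Hölder derivative, $v_x$ is bounded and continuous up to $T$. As $G'\ge0$, we have $J(T)\ge0$, and (17) applies. Now $\|m\|_\infty^3\le\int m_x^2$, so $\|m(t)\|_\infty^3\le1/(4(T-1))$ at some $t\in[T-1,T]$. By (a), $\|m(T)\|_\infty\to0$ as $T\to\infty$. At time $T$, equation (5) gives

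$$Y(x)=\int_0^\infty\exp\Big(-ky+\int_x^{x+y}(G-mY)\Big)dy=\sum_j\frac{\phi_j(x)}{k-\kappa_j}+O(\|m(T)\|_\infty).$$

Hence $\chi\to\sum\rho_j/(k-\kappa_j)$, and (c) produces an infinite horizon equilibrium of charge $\rho$. A second use of (c) reaches every $\rho$ on $[-L,L]$, still with $|v|\le L+1$.

*The charge determines a point source.* Let $m_0=\delta_0$ and $\Phi(x)=\exp\int_x^\infty mY$. Then $e^\chi-1=\int m\,\Phi Y$, and (5) gives

$$(\Phi Y)(x)=\int_0^\infty\exp\Big(-ky+\int_x^{x+y}v\Big)\Phi(x+y)\,dy.$$

As $t\to0$, $m$ concentrates at the origin and $\Phi\to1$ boundedly on $(0,\infty)$. Therefore

$$e^{\chi(k)}=1+\int_0^\infty e^{-ky}\,e^{u(0,0)-u(0,y)}\,dy. \tag{18}$$

Laplace inversion gives (6) for $x\ge0$. Reflecting the equilibrium reflects $\rho$, which gives (6) for $x\le0$. For $m^*$, equations (18) and (3) give $\chi=1/k$.

Two equilibria from $\delta_0$ with the same charge thus have the same $M(0,\cdot)$ and $V(0,\cdot)$. We claim that any two equilibria with these common initial values agree as long as both exist. The argument is a Carleman estimate of the classical type [19].

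Divide the differences $a,b$ of (9) by $\cosh x$, keeping their names. Near $t=0$,

$$|a_t-a_{xx}|\le C(|a|+|a_x|)+2\bar m(|a|+|b|),\qquad |b_t+b_{xx}|\le C(|a|+|b|+|b_x|).$$

We have $\|\bar m\|_2^2\le\|\bar m\|_\infty\le Ct^{-1/2}$ and $\|b\|_\infty\le\|b\|_{H^1}$. The energy estimate then reads $\frac d{dt}\|a\|_2^2\le Ct^{-1/2}\|a\|_2^2+\|b\|_{H^1}^2$, so that

$$\|a(t)\|_2^2\le C\int_0^t\|b\|_{H^1}^2. \tag{19}$$

Let $h$ vanish at $t=0$ and $t=\delta$. Put $\varphi=\lambda(t-2\delta)^2/2$, $z=e^\varphi h$, and $F=e^\varphi(h_t+h_{xx})=z_t+(z_{xx}-\varphi'z)$. In the norm of $L^2((0,\delta)\times\mathbb R)$, the cross term in $\|F\|^2$ equals $\lambda\|z\|^2$. So $\lambda\|z\|^2\le\|F\|^2$. Multiplying $F$ by $z$ gives $\|z_x\|^2\le\|z\|\|F\|+2\delta\lambda\|z\|^2$. For large $\lambda$, therefore,

$$\|z\|^2+\|z_x\|^2\le3\delta\,\|F\|^2.$$

Take for $h$ the product of $b$ with a time cutoff equal to $1$ on $[0,\delta/2]$. Using (19) and the fact that $\varphi$ decreases, we get

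$$\int_0^{\delta/2}e^{2\varphi}\|b\|_{H^1}^2\,dt\le C\delta\int_0^{\delta/2}e^{2\varphi}\|b\|_{H^1}^2\,dt+C_\delta\,e^{2\varphi(\delta/2)}.$$

Fix $\delta$ with $C\delta<1$ and let $\lambda\to\infty$. Then $b$, and hence $a$, vanishes on $[0,\delta/2]$. The argument can be restarted at any time up to which the solutions agree, which proves the claim.

So each $\rho$ belongs to a single equilibrium from $\delta_0$. By (c), this equilibrium depends continuously on $\rho$ among measures carried by a fixed interval.

*The Fredholm determinant.* Let $\rho$ be a generic sum of intervals. By (6) and Lemma 2, $\tau_N\tau_{N-1}\ne0$ at $t=0$. Let $[0,t_*)$ be the maximal interval on which this persists. On it, (10) coincides with the equilibrium of charge $\rho$, by the claim.

Suppose $t_*<\infty$. The boundedness of that equilibrium gives $|\partial_x\tau_n|\le C|\tau_n|$ at $t_*$, for $n=N-1,N$. Neither function vanishes for large $x$, so neither vanishes anywhere. Lemma 2 then extends the interval, a contradiction. Hence $t_*=\infty$.

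Up to a constant factor, $\tau_N$ is the Gram determinant of $\mathcal L$ in the basis $B(\omega)/(\omega-\beta_i)$. Moving the contour to $\Lambda$ shows that the entries are, up to a common sign,

$$\frac1{2\pi i}\int_\Lambda\frac{e^{-S(\omega)}\,d\omega}{(\omega-\beta_i)(\omega-\beta_j)}-\frac{\delta_{ij}}{\operatorname{Res}_{\beta_i}e^S}.$$

Multiply row $i$ by $-\operatorname{Res}_{\beta_i}e^S$. The resulting determinant is $\det(1-K)$, as one sees by evaluating the Fredholm series by residues. Thus

$$\tau_N=\text{const}\cdot e^{\sum(t\beta_j^2-x\beta_j)}\det(1-K).$$

By (10), $\partial_x\log\det(1-K)=1-M$. Since $\det(1-K)\to1$ as $x\to+\infty$, this is (7).

Generic sums of intervals approximate any compactly supported $\rho$, with supports in a fixed interval. Both sides of (7) are continuous in $\rho$, the right side because the kernels converge uniformly. Theorem 3 is proved. ∎

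The variance bound announced after Theorem 2 follows. For any equilibrium, $\Sigma=\mathbb EX_t^2$ satisfies $\Sigma''=8Q_2+4\int m^2$ by (1). For $m^*$ we have $Q_2=0$, $\Sigma(0)=0$ and $\Sigma'(0)=2$. At fixed variance the parabola minimizes $\int m^2$, so $\Sigma''\ge\frac{12}{5\sqrt5}\Sigma^{-1/2}$. Multiplying by $\Sigma'$ and integrating twice gives $\Sigma\ge\frac95t^{4/3}$.

&nbsp;

In summary, the electrostatic description found in [2] has an exact counterpart at every positive noise level. The potential on the axis survives as the generating function $\chi$ of the conserved charges. In an infinite horizon equilibrium it is created by a positive line charge, so every Hankel matrix $[Q_{i+j}]$ is positive semidefinite. For a point source, (7) recovers the whole density from this potential. The point charge gives the sine process average (2), which finite games follow with the explicit error (4).

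These results concern one dimension, linear congestion and bounded drifts. The closed formulas require a point source, and other initial laws are reached only through the bound (4). We have not shown that its last term is optimal, nor derived the large time expansion of $Z$. An extended initial law should add to the phase $S$ the counterpart of the distant charges of [2], and finding that term explicitly remains open.

### References

1. J.-M. Lasry and P.-L. Lions, Jpn. J. Math. **2**, 229 (2007).
2. T. Bonnemain, T. Gobron and D. Ullmo, *Universal behavior in non stationary Mean Field Games*, Phys. Lett. A **384**, 126608 (2020), arXiv:1907.05374.
3. P. Cardaliaguet, S. Munoz and A. Porretta, *Free boundary regularity and support propagation in mean field games and optimal transport*, J. Math. Pures Appl. (2024).
4. S. Munoz, *Self-similar intermediate asymptotics for first-order mean field games*, arXiv:2404.02623.
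5. T. Bonnemain, T. Gobron and D. Ullmo, *Lax connection and conserved quantities of quadratic Mean Field Games*, arXiv:2008.07766.
6. A. Krajenbrink and P. Le Doussal, Phys. Rev. Lett. **127**, 064101 (2021); Phys. Rev. E **105**, 054142 (2022).
7. L.-C. Tsai, *Integrability in the weak noise theory*, arXiv:2204.00614.
8. M. V. Berry and P. Shukla, J. Phys. A **41**, 385202 (2008).
9. L. Brightmore, F. Mezzadri and M. Y. Mo, *A matrix model with a singular weight and Painlevé III*, arXiv:1003.2964.
10. A. Borodin and G. Olshanski, Commun. Math. Phys. **223**, 87 (2001).
11. M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015); T. Assiotis, B. Bedert, M. A. Gunes and A. Soor, arXiv:2009.04760.
12. B. I. Suleimanov, JETP Lett. **106**, 400 (2017); D. Bilman, L. Ling and P. D. Miller, Duke Math. J. **169**, 671 (2020).
13. D. J. Kaup, Prog. Theor. Phys. **54**, 396 (1975).
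14. D. G. Aronson, Ann. Scuola Norm. Sup. Pisa **22**, 607 (1968); O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type* (AMS, 1968).
15. O. Guéant, *Mean field games equations with quadratic Hamiltonian: a specific approach*, arXiv:1106.3269.
16. V. B. Matveev and M. A. Salle, *Darboux Transformations and Solitons* (Springer, 1991).
17. S. Karlin, *Total Positivity*, Vol. I (Stanford University Press, 1968).
18. M. E. H. Ismail, *Classical and Quantum Orthogonal Polynomials in One Variable* (Cambridge University Press, 2005).
19. M. Lees and M. H. Protter, Duke Math. J. **28**, 369 (1961).
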